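\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\def\rbb{\mathbb{R}}
\def\cbb{\mathbb{C}}
\def\Q{\mathcal{Q}}
\def\Hm{\mathcal{H}}
\def\half{\tfrac{1}{2}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\LARGE \bf A Direct Coupling Coherent Quantum Observer Estimating
Two Variables per Mode and Two per Qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reduced order observer of Petersen and Huntington uses one oscillator
mode for every two commuting, conserved plant variables that it estimates in
time average. This paper asks whether fewer modes suffice when the observer is
nonlinear or contains a finite level register. We construct an observer with
$n\geq1$ modes and $r$ qubits which estimates $2n+2r$ such variables, so one
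mode is enough for any number of them. We prove a converse for parity
symmetric observers with at most quadratic growth and bounded second
commutators, coupled linearly to the estimated variables, provided that the
coupling is through the observer's outputs or does not change its transition
frequencies. If such an observer estimates $m>2n$ variables, then in each of
its energy levels the even and odd multiplicities differ by a multiple of
$2^{\lceil m/2\rceil-n}$. For harmonic modes and a $d$-level register, the
largest number of variables in this class is exactly $2n+2\nu$, where $2^\nu$
is the largest power of two dividing $d$.
\end{abstract}

\section{Introduction}
A coherent quantum observer is a quantum system that is connected to a quantum
plant in order to reproduce chosen plant variables. When the connection is a
direct Hamiltonian coupling, the pair is a closed system and agreement is
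usually sought in time average. The design in \cite{P14} spends one oscillator
mode on each estimated variable. Petersen and Huntington \cite{PH} halved this
cost by using both quadratures of each mode as outputs: their observer
estimates $m$ commuting, conserved variables of a linear plant with
$\lceil m/2\rceil$ modes. Related papers treat measurement of the observer
\cite{PHm}, oscillating plant variables \cite{P17} and mean square optimal
design \cite{VP}. A qubit appears in \cite{Pq}, but as the plant. All of these
observers are linear systems, and to our knowledge the mode count of \cite{PH}
has not been improved.

The linear design equation of \cite{PH} allows at most two variables per mode,
for a reason of rank. Here we ask whether this limit persists beyond linear
observers, and what it takes to exceed it. We show that all but one of the
modes can be replaced by qubits, with the same time averaged convergence
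(Theorem~\ref{T1}). A single quadrature then serves arbitrarily many
variables. We also show that exceeding the limit forces a degeneracy of every
energy level of the observer (Theorem~\ref{T2}). This converse covers
nonlinear observers satisfying the growth, smoothness and parity assumptions
(A1)--(A3) below, when they are coupled through their outputs or have
transition frequencies independent of the plant. The observers of \cite{PH}
belong to this class. For harmonic modes the converse matches the construction
exactly (Theorem~\ref{T3}), so that in this class a qubit is worth two
variables and a register of odd dimension is worth none. For one harmonic mode
with a coupling linear in its quadratures and no register Hamiltonian, the
condition on outputs or frequencies can be dropped (Theorem~\ref{T4}). Finally,
a coupling which is nonlinear in the plant variables and not parity symmetric
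needs only one mode and $m+2$ levels (Theorem~\ref{T5}). We do not settle the
general case of observers satisfying neither the output nor the frequency
condition.

Several ingredients come from elsewhere. Displacement of an oscillator
conditioned on a qubit is standard; e.g., see \cite{IGMS}. The cancellation in
our construction is analogous to the vanishing of equilibrium spin currents
for a spin-orbit coupling of zero field strength \cite{Tok}. The topological
input is the $K$-theory of projective space \cite{Ad}. Topological arguments of
this type were applied to spaces of nonsingular matrices in \cite{ALP} and to
eigenvalue crossings in \cite{FRS}. Forming a Dirac matrix from position
operators compressed to a gapped band is an idea of \cite{HL}.

\section{Quantum Systems}
A system with $n$ modes and a $d$-level \emph{register} has Hilbert space
$L^2(\rbb^n)\otimes\cbb^d$. Its quadratures
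$x=(x_1,\ldots,x_{2n})^T=(q_1,p_1,\ldots,q_n,p_n)^T$ satisfy
\[
[x_k,x_l]=2i\Theta_{kl},\quad \Theta=\diag(J,\ldots,J),\quad
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
Under a Hamiltonian $\Hm$, operators evolve by $\dot X=i[\Hm,X]$. The vectors
with finite second moments form the space $\Q$ with norm
\[
\|\psi\|_1^2=\|\psi\|^2+\sum_k\|x_k\psi\|^2 ,
\]
which is compactly embedded in the Hilbert space. For an operator or Hermitian
form $F$ on $\Q$, we write $F[\psi]=\langle\psi,F\psi\rangle$. The
\emph{parity} operator $(\Pi\psi)(q)=\psi(-q)$ acts trivially on the register
and satisfies $\Pi x\Pi=-x$.

We say that $F$ has \emph{bounded second commutators} if there is a constant
$K$ such that
\begin{equation}\label{curv}
\big|F[e^{isx_k}\psi]+F[e^{-isx_k}\psi]-2F[\psi]\big|\leq Ks^2\|\psi\|^2
\end{equation}
for all $k$, $s\in\rbb$ and $\psi\in\Q$. Formally, this bounds
$[x_k,[x_k,F]]$. It holds for polynomials in $x$ of degree at most two with
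matrix coefficients, and for terms $\cos(\xi^Tx+\phi)\otimes M$. It excludes
quartic terms.

If $R>0$, Williamson's theorem gives a linear canonical change of variables
after which
\begin{equation}\label{will}
\half x^TRx=\half\sum_{i=1}^n\mu_i(q_i^2+p_i^2),\qquad\mu_i>0.
\end{equation}
The eigenvectors of this operator are indexed by integers $k_i\geq0$. They have
energy $\sum_i\mu_i(2k_i+1)$ and parity $(-1)^{\sum_ik_i}$.

On $r\geq0$ qubits there are Hermitian matrices
$\gamma_1,\ldots,\gamma_{2r+1}$ with
\begin{equation}\label{cliff}
\gamma_j\gamma_k+\gamma_k\gamma_j=2\delta_{jk}I.
\end{equation}
Start from $\gamma_1=1$ for $r=0$, and pass from $r$ to $r+1$ by taking
$\gamma_j\otimes\sigma_3$, $I\otimes\sigma_1$ and $I\otimes\sigma_2$, where
$\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices.

\section{Analysis of the Quantum Plant}
The plants are those of \cite{PH}. A plant has quadratures $x_p$, commutation
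matrix $\Theta_p$, Hamiltonian $\Hm_p=\half x_p^TR_px_p$ and $m$ variables
$z_p=C_px_p$ to be estimated, where
\begin{equation}\label{plant}
\begin{gathered}
C_p(sI-\Theta_p)^{-1}R_p\equiv0,\\
C_p\Theta_pC_p^T=0,\qquad \operatorname{rank}C_p=m.
\end{gathered}
\end{equation}
Since $(sI-\Theta_p)^{-1}=(sI+\Theta_p)/(s^2+1)$, the first condition gives
$C_p\Theta_pR_p=0$. Hence $z_p$ commutes with $e^{-it\Hm_p}$. By the other two
conditions, the rows of $C_p$ are part of a symplectic basis. The plant Hilbert
space can therefore be written as $L^2(\rbb^m;\mathfrak K)$ for some Hilbert
space $\mathfrak K$, with $z_p$ acting as multiplication by $z\in\rbb^m$. Only
these two consequences of (\ref{plant}) will be used.

\section{Direct Coupling Coherent Quantum Observers with a Register}
An observer has $n\geq1$ modes with quadratures $x_o=(x_1,\ldots,x_{2n})^T$ and
a $d$-level register; $d=1$ is allowed. It is specified by a Hamiltonian
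$\Hm_o$, a vector $y_o$ of $m$ coupling operators and a vector $z_o$ of $m$
outputs. The total Hamiltonian is
\[
\Hm_a=\Hm_p+z_p^Ty_o+\Hm_o .
\]
We call the observer \emph{admissible} if the following hold.
\begin{itemize}
\item[(A1)] $\Hm_o$ is defined by a Hermitian form on $\Q$ with
$c\|\psi\|_1^2-c'\|\psi\|^2\leq\Hm_o[\psi]\leq c'\|\psi\|_1^2$ for some
$c,c'>0$. The components of $y_o$ and $z_o$ are symmetric operators, bounded
from $\Q$ to the Hilbert space.
\item[(A2)] $\Hm_o$ and the components of $y_o$ have bounded second
commutators.
\item[(A3)] $\Pi\Hm_o\Pi=\Hm_o$, $\Pi y_o\Pi=-y_o$ and $\Pi z_o\Pi=-z_o$.
\end{itemize}
The observers of \cite{PH} are admissible. They have $d=1$ and
\begin{equation}\label{linear}
\begin{gathered}
\Hm_o=\half x_o^TR_ox_o,\quad y_o=\beta^Tx_o,\quad z_o=C_ox_o,\\
R_o>0,\qquad -C_oR_o^{-1}\beta=I.
\end{gathered}
\end{equation}

For $z\in\rbb^m$, let
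\[
H(z)=\Hm_o+z^Ty_o .
\]
By (A1), $z^Ty_o$ has relative bound zero with respect to $\Hm_o$. Thus $H(z)$
is self-adjoint on the domain of $\Hm_o$, is bounded below, and has form domain
$\Q$ and compact resolvent. Its resolvent depends continuously on $z$ as a map
into $\Q$. Conservation of $H(z)[\psi]$ and (A1) give
\begin{equation}\label{energy}
\|e^{-itH(z)}\psi\|_1^2\leq C\big(\|\psi\|_1^2+|z|^2\|\psi\|^2\big).
\end{equation}
Throughout, $C$ denotes a constant independent of $t$, $z$ and the state.

The augmented system evolves by the product of the commuting unitary operators
$e^{-it\Hm_p}$ and $e^{-itH(z_p)}$. Consequently $z_p(t)=z_p$, and $z_o(t)$ acts
at each value $z$ of $z_p$ as $e^{itH(z)}z_oe^{-itH(z)}$.

\begin{definition}\label{D1}
The observer \emph{estimates} $z_p$ if
\[
\lim_{T\to\infty}\frac1T\int_0^T
\big\langle\Psi,(z_p(t)-z_o(t))\Psi\big\rangle\,dt=0
\]
for every initial state $\Psi$ in which $z_p$ and $x_o$ have finite second
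moments.
\end{definition}

For linear observers this is the convergence required in \cite{PH}. Our lower
bounds use only this convergence of expectations, while the construction of
Section~\ref{S:con} converges in mean square.

\begin{definition}
The observer is \emph{output coupled} if $y_o=-Wz_o$ for some real matrix $W$.
It is \emph{rigid} if, for every $z$, the spectrum of $H(z)$ is a translate of
that of $\Hm_o$, counting multiplicities.
\end{definition}

The observers (\ref{linear}) are rigid, as one sees by completing the square.
When $m=2n$ they are also output coupled, because $C_o$ is then invertible.

\begin{lemma}\label{L1}
If an admissible observer estimates $z_p$, then for almost every $z$, every
unit eigenvector $\psi$ of $H(z)$ satisfies $z_o[\psi]=z$.
\end{lemma}
\begin{proof}
Fix $j$ and $z$, and consider the forms
\[
\psi\mapsto\frac1T\int_0^T(z_{o,j}-z_j)[e^{-itH(z)}\psi]\,dt .
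\]
By (\ref{energy}) they are bounded on $\Q$, uniformly in $T$ and locally
uniformly in $z$. They converge as $T\to\infty$ on finite sums of eigenvectors,
which are dense in $\Q$. Hence they converge on all of $\Q$ to a bounded form
$e_j(z,\psi)$, which equals $z_{o,j}[\psi]-z_j$ on a unit eigenvector.

Apply Definition~\ref{D1} to $\Psi=f\otimes\psi$, where $f$ is a compactly
supported function of $z$. Dominated convergence gives
$\int\|f(z)\|^2e_j(z,\psi)\,dz=0$. Since $f$ is arbitrary, $e_j(z,\psi)=0$ for
almost every $z$. Letting $\psi$ run through a countable dense subset of $\Q$
shows that $e_j(z,\cdot)=0$ for almost every $z$.
\end{proof}

\begin{lemma}\label{L2}
An admissible, output coupled observer which estimates $z_p$ is rigid.
\end{lemma}
\begin{proof}
By Fubini's theorem, for almost every unit vector $u$ the conclusion of
Lemma~\ref{L1} holds at $z=su$ for almost every $s\in\rbb$. The operators
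$H(su)$ form a self-adjoint holomorphic family of type (A) with compact
resolvent. Such a family has a complete orthonormal set of eigenvectors
$\psi_b(s)$ which, with their eigenvalues $E_b(s)$, are analytic on $\rbb$
\cite[Thm.~VII.3.9]{Kato}. For almost every $s$,
\[
E_b'(s)=(u^Ty_o)[\psi_b(s)]=-s\,u^TWu .
\]
Thus the spectrum of $H(z)$ is that of $\Hm_o$ shifted by $-\half z^TWz$, for a
dense set of $z$. Continuity of the ordered eigenvalues extends this to all
$z$.
\end{proof}

\section{Constructing an Observer with Two Variables per Qubit}
\label{S:con}
From now on we put
\begin{equation}\label{r}
r=\max\{0,\lceil m/2\rceil-n\}.
\end{equation}
Take a register of $r$ qubits and $\Hm_o=\half x_o^TR_ox_o$ with any $R_o>0$,
written in the form (\ref{will}). Suppose first that $m=2n+2r$. We choose
\begin{equation}\label{design}
\begin{aligned}
z_o&=(q_1\gamma_1,\ldots,q_1\gamma_{2r+1},\,p_1,q_2,p_2,\ldots,q_n,p_n)^T,\\
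y_o&=-Wz_o,
\end{aligned}
\end{equation}
where $W$ is diagonal and $W_{jj}=\mu_i$ if $z_{o,j}$ involves mode $i$. This
observer is admissible and output coupled.

Partition $z$ correspondingly as $(v,w,z_2',z_2'',\ldots,z_n',z_n'')$ with
$v\in\rbb^{2r+1}$. For $u\in\rbb^{2r+1}$ write $\Gamma_u=\sum_ju_j\gamma_j$.
By (\ref{cliff}), $\Gamma_v^2=|v|^2I$, and therefore
\begin{align*}
H(z)={}&\frac{\mu_1}2\big[(q_1-\Gamma_v)^2+(p_1-w)^2\big]-\half z^TWz\\
&+\sum_{i\geq2}\frac{\mu_i}2\big[(q_i-z_i')^2+(p_i-z_i'')^2\big].
\end{align*}
The terms belonging to different modes commute. On each eigenspace of
$\Gamma_v$, the first term is a displaced oscillator with spectrum
$\{\mu_1(2k+1)\}$. Hence the observer is rigid, and every operator of the first
mode and the register evolves with period $\pi/\mu_1$. The errors $p_1-w$,
$q_i-z_i'$ and $p_i-z_i''$ oscillate sinusoidally about zero, as in \cite{PH}.

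It remains to consider the outputs $q_1\Gamma_u$. The following calculations
are valid on Schwartz vectors, which are preserved by the evolution and dense
in $\Q$. The matrix $\Gamma_v$ is conserved and
$\dot p_1=-2\mu_1(q_1-\Gamma_v)$, so
\begin{equation}\label{long}
\frac d{dt}(p_1\Gamma_v)=-2\mu_1\big(q_1\Gamma_v-|v|^2\big).
\end{equation}
If $u^Tv=0$, then $\Gamma_u$ anticommutes with $\Gamma_v$, and
\begin{equation}\label{trans}
\frac d{dt}(i\Gamma_v\Gamma_u)
=\mu_1q_1[\Gamma_v,\Gamma_v\Gamma_u]=2\mu_1|v|^2q_1\Gamma_u .
\end{equation}
For $v\neq0$, split a general $u$ into parts parallel and orthogonal to $v$.
Equations (\ref{long}) and (\ref{trans}) show that $q_1\Gamma_u-u^Tv$ is the
derivative of a periodic operator, so its integral over a period is zero. For
$v=0$ the same is true, since $\Gamma_u$ is then constant and $q_1$ oscillates
about zero.

Thus, for every $z$, each component of $z-z_o(t)$ is periodic with mean zero.
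Its integral over $[0,T]$ reduces to an integral over less than one period,
which we bound using (\ref{energy}). Integrating over $z$ gives, for each $j$,
\begin{multline}\label{rate}
\Big\|\frac1T\int_0^T\big(z_{p,j}(t)-z_{o,j}(t)\big)\Psi\,dt\Big\|^2\\
\leq\frac C{T^2}\big(\|\Psi\|^2+\|z_p\Psi\|^2+\|x_o\Psi\|^2\big).
\end{multline}
If $m<2n+2r$, we keep the first $m$ components in (\ref{design}) and set the
remaining entries of $z$ to zero. The calculation, which holds for every $z$,
is unchanged. This establishes our first result.

\begin{theorem}\label{T1}
For a plant satisfying (\ref{plant}), any $n\geq1$ and any $R_o>0$, the
observer (\ref{design}) with $n$ modes and $r$ qubits is admissible, output
coupled and rigid. It estimates $z_p$ with the error bound (\ref{rate}). If
$R_o=\mu I$, the time averaged error is zero whenever $T$ is a positive
multiple of $\pi/\mu$.
\end{theorem}

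As in \cite{PH}, this is a statement about time averaged operators. The outputs
do not commute, and we make no claim about measuring them jointly.

\section{Limits on the Number of Estimated Variables}
We will use the following result of Adams \cite[Thm.~7.3]{Ad}. Let $\mathcal L$
be the complex line bundle on $\rbb P^{m-1}$ obtained from
$S^{m-1}\times\cbb$ by identifying $(z,\zeta)$ with $(-z,-\zeta)$. Then, in the
complex $K$-group $K(\rbb P^{m-1})$,
\begin{equation}\label{adams}
\mathcal L-1\ \text{ has order exactly }\ 2^{\lceil m/2\rceil-1}.
\end{equation}

\subsection{Degeneracy of the energy levels}
Consider an admissible rigid observer. Write the distinct eigenvalues of $H(z)$
as
\[
\lambda_0+\kappa(z)<\lambda_1+\kappa(z)<\cdots,
\]
with eigenprojections $P_0(z),P_1(z),\ldots$. Each $P_a(z)$ has constant finite
rank. By the Riesz formula it is continuous in $z$ as a map into $\Q$.
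Assumption (A3) gives $\Pi P_a(z)\Pi=P_a(-z)$.

We first show that the quadratures nearly preserve each eigenspace. The
argument is a form of the Thomas--Reiche--Kuhn sum rule.

\begin{lemma}\label{L3}
For each $a$ there is a constant $K_a$ such that
\[
\|(I-P_a(z))\,x_kP_a(z)\|^2\leq K_a(1+|z|)
\]
for all $z$ and $k$.
\end{lemma}
\begin{proof}
By (A2), the form $F=H(z)-\lambda_a-\kappa(z)$ satisfies (\ref{curv}) with a
constant $K(1+|z|)$. Let $\psi$ be a unit vector in the range of $P_a=P_a(z)$,
and put $\phi_\pm=e^{\pm isx_k}\psi\in\Q$. Since $F[\psi]=0$,
\[
\sum_{b\neq a}(\lambda_b-\lambda_a)
\frac{\|P_b\phi_+\|^2+\|P_b\phi_-\|^2}{s^2}\leq K(1+|z|).
\]
For $b\neq a$, we have $P_b\phi_\pm/s\to\pm iP_bx_k\psi$ as $s\to0$. Only
finitely many terms are negative, so Fatou's lemma yields
\begin{multline*}
(\lambda_{a+1}-\lambda_a)\sum_{b>a}\|P_bx_k\psi\|^2\\
\leq\half K(1+|z|)+\sum_{b<a}(\lambda_a-\lambda_b)\|P_bx_k\psi\|^2 .
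\end{multline*}
For $b<a$,
\[
\|P_bx_k\psi\|\leq\|P_ax_kP_b\|\leq\|(I-P_b)x_kP_b\|.
\]
The result follows by induction on $a$.
\end{proof}

Now fix $a$, write $P(z)=P_a(z)$, and let $V(z)$ be its range. Constants $C$
may depend on $a$. On $V(z)$ define
\[
X_k(z)=P(z)x_kP(z),\qquad Y_k(z)=(I-P(z))x_kP(z).
\]
The commutation relations, read as an identity of forms on $\Q$, give
\[
[X_k,X_l]=2i\Theta_{kl}I-Y_k^*Y_l+Y_l^*Y_k .
\]
Hence $\|[X_k,X_l]\|\leq C(1+|z|)$ by Lemma~\ref{L3}.

Take auxiliary matrices $\gamma_1,\ldots,\gamma_{2n+1}$ on $\cbb^{2^n}$
satisfying (\ref{cliff}), and set
\[
D(z)=\sum_{k=1}^{2n}X_k(z)\otimes\gamma_k .
\]
Then
\begin{equation}\label{Dsq}
D^2=\sum_kX_k^2\otimes I+\sum_{k<l}[X_k,X_l]\otimes\gamma_k\gamma_l .
\end{equation}
The matrix $\gamma_{2n+1}$ has two eigenspaces $\mathbb S_\pm$, each of
dimension $2^{n-1}$, and $D(z)$ maps $V(z)\otimes\mathbb S_\pm$ into
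$V(z)\otimes\mathbb S_\mp$.

\begin{lemma}\label{L4}
If $D(z)$ is invertible at every point of a sphere $|z|=\rho>0$, then $2^r$
divides $\tr(\Pi P(0))$.
\end{lemma}
\begin{proof}
By uniform continuity, choose $N$ such that $\|P(z)-P(z')\|<1$ whenever
$|z|,|z'|\leq\rho$ and $|z-z'|\leq\rho/N$. Then
\[
S(z)=P(z)P\big(\tfrac{N-1}Nz\big)\cdots P\big(\tfrac1Nz\big):V(0)\to V(z)
\]
is a continuous family of isomorphisms on the sphere, with
$S(-z)=\Pi S(z)\Pi$. Also, $X_k(-z)=-\Pi X_k(z)\Pi$. Consequently
\[
\hat D(z)=\sum_kS(z)^{-1}X_k(z)S(z)\otimes\gamma_k
\]
is a continuous family of isomorphisms from $V(0)\otimes\mathbb S_+$ to
$V(0)\otimes\mathbb S_-$, and
\begin{equation}\label{odd}
\hat D(-z)\,\Pi=-\Pi\,\hat D(z).
\end{equation}

Let $d_+$ and $d_-$ be the dimensions of the even and odd parts of $V(0)$.
Identify $(z,\phi)$ with $(-z,\Pi\phi)$ in the source of $\hat D$, and with
$(-z,-\Pi\phi)$ in its target. By (\ref{odd}), $\hat D$ descends to an
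isomorphism of vector bundles on $\rbb P^{m-1}$. In $K$-theory it gives
\[
2^{n-1}(d_++d_-\mathcal L)=2^{n-1}(d_+\mathcal L+d_-).
\]
Thus $2^{n-1}(d_+-d_-)(\mathcal L-1)=0$. By (\ref{adams}) and (\ref{r}), $2^r$
divides $d_+-d_-=\tr(\Pi P(0))$.
\end{proof}

Suppose that $2^r$ does not divide $\tr(\Pi P(0))$. Then every sphere
$|z|=\rho$ contains a point at which $D(z)$ is singular. At this point,
(\ref{Dsq}) shows that $\sum_kX_k^2$ has an eigenvalue at most $C(1+\rho)$. A
corresponding unit eigenvector $\psi\in V(z)$ satisfies
\[
\|\psi\|_1^2=1+\sum_k\|X_k\psi\|^2+\sum_k\|Y_k\psi\|^2\leq C(1+\rho).
\]
It follows from (A1) that
\begin{equation}\label{blind}
|z_o[\psi]|\leq C\sqrt{1+|z|}.
\end{equation}

On the other hand, if the observer estimates $z_p$, then Lemma~\ref{L1} gives
$P(z)z_oP(z)=zP(z)$ for almost every $z$, and hence for every $z$ by
continuity. This contradicts (\ref{blind}) for large $\rho$. Together with
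Lemma~\ref{L2}, the argument yields the following converse.

\begin{theorem}\label{T2}
Let the plant satisfy (\ref{plant}), and let an admissible observer with $n$
modes be output coupled or rigid. If it estimates $z_p$, then $2^r$ divides
$\tr(\Pi P)$ for every eigenprojection $P$ of $\Hm_o$. If an admissible rigid
observer violates this divisibility condition, then on every sphere
$|z|=\rho>0$ there is a point $z$ at which $H(z)$ has a unit eigenvector
satisfying (\ref{blind}).
\end{theorem}

The integer $\tr(\Pi P)$ is congruent to the rank of $P$ modulo two. Hence an
observer in this class with a nondegenerate ground state estimates at most $2n$
variables, whatever its register and nonlinearities. The second assertion shows
that a rigid observer which violates the condition fails badly: along a
sequence of stationary states, its relative error tends to one.

\subsection{Harmonic modes and an arbitrary register}
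Let
\begin{equation}\label{Hreg}
\Hm_o=\half x_o^TR_ox_o\otimes I+I\otimes G,\qquad R_o>0,
\end{equation}
where $G$ is a Hermitian $d\times d$ matrix with eigenvalues $g_1<g_2<\cdots$
of multiplicities $d_1,d_2,\ldots$. Let $E_0$ be the ground energy of
$\half x_o^TR_ox_o$. By (\ref{will}), its eigenvector is unique up to a scalar
and is even. The eigenprojection $P$ of $\Hm_o$ at $E_0+g_i$ therefore
satisfies
\[
\tr(\Pi P)=d_i+\sum_{l<i}c_{il}d_l
\]
for some integers $c_{il}$. By induction, the divisibility condition of
Theorem~\ref{T2} implies that $2^r$ divides every $d_i$.

Conversely, if $2^r$ divides every $d_i$, then $G=G'\otimes I_{2^r}$ in a
suitable basis. Use the design (\ref{design}) on the second factor. The matrix
$G$ commutes with all the operators in that design, so the proof of
Theorem~\ref{T1} still applies. We have reached an exact characterization.

\begin{theorem}\label{T3}
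Let the plant satisfy (\ref{plant}), and let $\Hm_o$ be given by (\ref{Hreg}).
There exist $y_o$ and $z_o$ for which the observer is admissible, is output
coupled or rigid, and estimates $z_p$, if and only if $2^r$ divides the
multiplicity of every eigenvalue of $G$. In particular, for given $n$ and $d$,
the largest number of variables that such observers can estimate is
\[
2n+2\nu,
\]
where $2^\nu$ is the largest power of two dividing $d$.
\end{theorem}

\subsection{One mode with unrelated coupling and output operators}
Let $n=1$ and $G=0$ in (\ref{Hreg}). With $a=(q_1+ip_1)/2$, we have
$\Hm_o=\mu(2a^*a+1)$. Suppose that $y_o$ is linear in $q_1,p_1$ with Hermitian
matrix coefficients. Then
\[
z^Ty_o=a^*M(z)+aM(z)^*,
\]
where $M(z)$ is a $d\times d$ matrix depending linearly on $z\in\rbb^m$. The
outputs may be any admissible operators.

If $M(z)$ is invertible for all $z\neq0$, it defines an isomorphism between the
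trivial bundle of rank $d$ and $\mathcal L^{\oplus d}$, so $2^r$ divides $d$ by
(\ref{adams}); compare \cite{ALP}. Otherwise, choose a unit vector $u$ with
$M(u)$ singular, and $s>0$ with $s\|M(u)\|<\mu$. We claim that the eigenspace
of $H(su)$ at $\mu$ is exactly $|0\rangle\otimes\ker M(u)$.

This space clearly consists of eigenvectors. For the reverse inclusion, let $F$
be the form of $H(su)-\mu$. Split an eigenvector as $\psi_0+\psi'$, where
$\psi_0\in|0\rangle\otimes\cbb^d$ and $\psi'$ is orthogonal to that subspace.
Since $F[\psi_0]=0$, testing the eigenvalue equation against $\psi_0$ gives
$F(\psi_0,\psi')=0$. Testing it against $\psi'$ then gives $F[\psi']=0$.
However, $\|\psi'\|\leq\|a\psi'\|$, and so
\[
F[\psi']\geq2(\mu-s\|M(u)\|)\|a\psi'\|^2 .
\]
Thus $\psi'=0$, and the eigenvalue equation reduces to $M(u)\psi_0=0$. This
proves the claim.

For $z$ near $su$, let $\mathcal P(z)$ be the Riesz projection of $H(z)$ for a
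small circle around $\mu$. The vector $\tr\mathcal P(z)(z_o-z)\mathcal P(z)$ is
continuous in $z$. If the observer estimates $z_p$, it vanishes near $su$ by
Lemma~\ref{L1}. But $z_o$ is odd and the range of $\mathcal P(su)$ is even, so
its value at $su$ is $-su\dim\ker M(u)\neq0$. This contradiction proves
necessity in the next theorem. Sufficiency follows from Theorem~\ref{T1},
applied to a tensor factor of the register.

\begin{theorem}\label{T4}
Let the plant satisfy (\ref{plant}). Consider admissible observers with one
mode, a $d$-level register, $\Hm_o=\half x_o^TR_ox_o$, and $y_o$ linear in
$x_o$ with matrix coefficients. Some observer of this form estimates $z_p$ if
and only if $2^{\lceil m/2\rceil-1}$ divides $d$.
\end{theorem}

\subsection{Couplings which are nonlinear in the plant variables}
The exponential size of the register depends on the form of the coupling. To
see this, we now allow $H(z)$ to be nonlinear in $z$ and drop the symmetry
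$\Pi H(z)\Pi=H(-z)$. We do not know whether the lower bound survives for linear
couplings without this symmetry.

Take one mode $(q,p)$ and $d=m+2$. Let $e,b,f_1,\ldots,f_m$ be an orthonormal
basis of $\rbb^d$ in which $e$ and $b$ have no zero entries. Choose the outputs
\[
z_{o,j}=q\otimes\Lambda_j,\qquad \Lambda_j=ef_j^T+f_je^T .
\]
With $\tau=\sqrt{1+|z|^2}$ and $h=(b+\sum_jz_jf_j)/\tau$, define
\[
U=\Big(ee^T+bb^T+i\sum_jf_jf_j^T\Big)
\Big(I-\frac{(h+b)(h+b)^T}{1+h^Tb}\Big).
\]
The second factor is a reflection which fixes $e$ and interchanges $h$ and
$-b$. Hence $U$ is unitary and real analytic in $z$, with $Ue=e$ and
$\operatorname{Re}Uf_j=-(z_j/\tau)b$. The $k$th diagonal entry of
$U\Lambda_jU^*$ is therefore $-2e_kb_kz_j/\tau$. Put
\begin{gather*}
H(z)=U^*\Big[\half(q-\Delta)^2+\half p^2+\diag(2k/d)_{k=1}^d\Big]U,\\
\Delta=-\tau\diag\big(1/(2e_kb_k)\big)_{k=1}^d .
\end{gather*}

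The eigenvalues $2l+1+2k/d$, where $l\geq0$ and $1\leq k\leq d$, are simple.
Each eigenvector is the product of a displaced number state, in which $q$ has
mean $\Delta_{kk}$, and the $k$th column of $U^*$. The mean of $z_{o,j}$ in this
state is exactly $z_j$. All eigenvalue differences are multiples of $2/d$, so
averaging over a time $\pi d$ removes the off-diagonal matrix elements of
$z_o$. The bound (\ref{energy}) still holds, because $\|\Delta\|\leq C\tau$. We
obtain the following contrast with Theorem~\ref{T4}.

\begin{theorem}\label{T5}
Let the plant satisfy (\ref{plant}). If the coupling Hamiltonian may be a real
analytic function of $z_p$ without parity symmetry, then one mode and $m+2$
levels suffice to estimate $z_p$, with outputs linear in $q$. The time averaged
error is zero at $T=\pi(m+2)$.
\end{theorem}

\section{Illustrative Example}
Consider a plant with five modes in which every entry of the $10\times10$
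matrix $R_p$ equals one; this is a larger version of the plant in \cite{PH}.
The four variables to be estimated are the relative positions
\[
z_{p,j}=q_{p,j}-q_{p,5},\qquad j=1,\ldots,4.
\]
They commute and are linearly independent, and $C_pR_p=C_p\Theta_pR_p=0$. Hence
(\ref{plant}) holds. A linear observer of the form (\ref{linear}) needs two
modes. Theorem~\ref{T1} gives an observer with one mode and one qubit:
\begin{gather*}
\Hm_o=\half(q^2+p^2),\qquad y_o=-z_o,\\
z_o=(q\sigma_1,\,q\sigma_2,\,q\sigma_3,\,p)^T .
\end{gather*}

Its response can be found in closed form. Start the mode in its ground state
and the qubit with Bloch vector $\eta$, and consider the value $z=(v,0)$ with
$v\in\rbb^3$. On the two eigenspaces of $\Gamma_v$, the mode evolves into
opposite coherent states with overlap $e^{-2|v|^2\sin^2t}$. The part of the
Bloch vector orthogonal to $v$ is multiplied by this factor. Writing
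$\sigma=(\sigma_1,\sigma_2,\sigma_3)^T$ and using (\ref{long}) and
(\ref{trans}), we find
\begin{align*}
\langle q\sigma\rangle(t)&=v(1-\cos2t)
+(\eta\times v)\,e^{-2|v|^2\sin^2t}\sin2t,\\
\langle p\rangle(t)&=(\eta^Tv)\sin2t .
\end{align*}
Every term which depends on the initial qubit state integrates to zero over
$[0,\pi]$, and the averaged output is exactly $(v,0)$. If the qubit is replaced
by a register with three or five levels, Theorems~\ref{T3} and~\ref{T4} show
that no single mode observer in their classes can estimate even three of these
four variables.

\end{document}
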